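# An almost logarithmic approximation algorithm for the k-MST problem with any fixed edge connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

For every fixed $\lambda\ge 2$ we give a randomized $(\log n)^{1+o(1)}$-approximation algorithm for finding a cheapest subgraph of an undirected graph in which some $k$ terminals each have $\lambda$ edge-disjoint paths to a root. The paths may use vertices that are not themselves so connected. The algorithm builds a random metric on the terminals in which spanning trees approximate the cost of $\lambda$-edge-connectivity, and solves an ordinary k-MST instance there. For fixed $\lambda\ge3$, every such metric loses a factor $\Omega(\log n)$ in the worst case. So does the natural LP relaxation, even after $n^{\Omega(1)}$ vertices and edges of the optimum have been guessed.

## 1 Introduction

Let $G=(V,E)$ be an undirected multigraph with non-negative edge costs $c_e$, let $R\subseteq V$ be a set of terminals containing a root $r$, and write $n=|V|+|E|$. A subgraph *serves* a terminal $v$ if it contains $\lambda$ edge-disjoint paths from $v$ to $r$. The *$\lambda$-edge-connected k-MST problem* asks for a cheapest subgraph serving at least $k$ terminals other than $r$. An edge can be bought only once, the costs need not be metric, and the paths may pass through vertices that are not served.

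For $\lambda=1$ this is the k-MST problem. Blum, Ravi and Vempala [2] obtained the first constant ratio. It was lowered to 3 by Garg [11], to $2+\epsilon$ by Arora and Karakostas [1], to 2 by Garg [12], and recently below 2 [19]. The improvement in [1] comes from guessing $O(1/\epsilon)$ vertices of the optimum, and that paper asks what limited guessing can do for other problems with bad integrality gaps.

Higher connectivity is a natural test. If the terminals to be served are given, Jain's algorithm [14] has ratio 2 for every $\lambda$, so the difficulty lies in selecting them. For $\lambda=2$, Lau, Naor, Salavatipour and Singh [15] and Chekuri and Korula [5] obtained ratio $O(\log n\log k)$. Gupta, Krishnaswamy and Ravi [13] used tree embeddings to obtain polylogarithmic ratios for this and other selection problems with $\lambda=2$. For larger $\lambda$ there are results on group connectivity [7] and on complete graphs with metric costs [18]. (The formulation in [15, 18] requires the whole subgraph to be $\lambda$-edge-connected. For $\lambda\ge3$ that is a different problem, which we do not treat.)

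We present a randomized polynomial time algorithm whose ratio, for all $\lambda\ge2$ and all $0<\epsilon\le1$ simultaneously, is
$$\lambda^{O(1/\epsilon)}(\log n)^{1+\epsilon}.$$
For fixed $\lambda$ the ratio is $\log n\cdot 2^{O(\sqrt{\log\log n})}$. We also show that for fixed $\lambda\ge3$, limited guessing leaves an integrality gap of $\Omega(\log n)$.

The algorithms in [5, 15] lose one logarithm in finding a subgraph of small cost per terminal, and another in reaching the right number of terminals. We instead reduce the problem to $\lambda=1$ in a single step. We construct a random metric on $R$ with two properties. With high probability, every set of terminals can be served for the price of its spanning tree. Conversely, the spanning tree of any fixed set costs, in expectation, at most the above ratio times the optimum cost of serving it.

The metric is modelled on Bourgain's embedding [4], whose coordinates are distances to random sets. Our coordinates are the marginal costs of the first, second, …, $\lambda$-th edge-disjoint path to a random set. Unlike distances, these can jump across a very cheap edge. The main step shows that, on the terminals served by any one solution, each coordinate is close to a function whose total variation is not much more than the cost of that solution.

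The metric does not depend on $k$ or on the rule for selecting terminals. It therefore also reduces, for example, the version with a weighted quota to its counterpart for trees.

## 2 Flow distances and potentials

In this section and in Section 3.1 we assume that $\lambda\ge2$, that $G$ serves every terminal, and that the costs are integers in $[1,2^n]$. Here $n$ may be any integer that is at least $\max(16,|V|+|E|)$.

Let $r\in A\subseteq R$, $v\in R$ and $0\le j\le\lambda$. Let $d_j(v,A)$ be the minimum cost of $j$ edge-disjoint paths from $v$ to $A$. The paths may share their last vertex, and $d_j(v,A)=0$ if $v\in A$. For $j\ge1$ put
$$m_j(v,A)=d_j(v,A)-d_{j-1}(v,A).$$
These numbers are computed by minimum cost flow. They satisfy $1\le m_1\le\dots\le m_\lambda$ when $v\notin A$.

For a function $p$ on $V$ and an edge $e=xy$, write $\nabla_e p=|p(x)-p(y)|$. The edge *crosses level $s$* if exactly one of its ends has $p>s$. The next lemma uses the standard exchange property of flows (cf. [17]).

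**LEMMA 2.1.** *For all $v,A$ and $1\le j\le\lambda$ there are a potential $p:V\to[0,m_j(v,A)]$ and a set $P\subseteq E$ such that:*

*(a) $p(v)=m_j(v,A)$, and $p(w)\le m_j(w,A)$ for every terminal $w$;*

*(b) $\nabla_ep\le c_e$ for every $e\notin P$;*

*(c) every level is crossed by at most $\lambda-1$ edges of $P$.*

*Proof.* If $v\in A$, take $p=0$ and $P=\emptyset$. Otherwise contract $A$ to a sink and replace each edge by two opposite arcs of capacity 1. Let $f$ be an integral minimum cost flow of value $j-1$ from $v$. Since costs are positive, it consists of $j-1$ edge-disjoint paths. Let $P$ be their edge set.

Let $p_0(w)$ be the distance, possibly infinite, from $w$ to the sink in the residual network of $f$. Then $p_0(v)=m_j(v,A)$. Obtain $p$ by clipping $p_0$ to $[0,m_j(v,A)]$. Both arcs of an edge outside $P$ are residual, which gives (b). The reverse of a flow arc is residual and has negative cost. So $p$ is non-increasing along each flow path, which gives (c).

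For (a), let $w\notin A\cup\{v\}$, and let $f'$ be an integral minimum cost flow of value $j$ from $w$. In the residual network, $f'-f$ sends $j-1$ units from $w$ to $v$ and one unit from $w$ to the sink. Take the path $\pi$ to the sink in a decomposition of $f'-f$. Then $f'-\pi$ is a feasible flow of value $j-1$ from $w$. Hence
$$p_0(w)\le \mathrm{cost}(\pi)=\mathrm{cost}(f')-\mathrm{cost}(f'-\pi)\le m_j(w,A).\qquad\square$$

For $\rho>0$ define the *capped cost*
$$F^\rho_v(A)=\sum_{j=1}^\lambda\min\{m_j(v,A),\rho\}=\min_{0\le j\le\lambda}\{d_j(v,A)+(\lambda-j)\rho\}.$$
This is the cost of routing $\lambda$ units from $v$ to $A$ when a unit may be abandoned at price $\rho$. It lies in $[0,\lambda\rho]$ and does not increase when $A$ grows. With $\mathrm{exc}(\phi)=\sum_e(\nabla_e\phi-c_e)^+$, minimum cost flow duality gives
$$F_v^\rho(A)=\max\{\lambda\phi(v)-\mathrm{exc}(\phi)\ :\ \phi:V\to[0,\rho],\ \phi=0\text{ on }A\}.\tag{2.1}$$

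**LEMMA 2.2.** *$F^\rho_v$ is supermodular: $F^\rho_v(A)+F^\rho_v(A')\le F^\rho_v(A\cup A')+F^\rho_v(A\cap A')$.*

*Proof.* Let $\phi,\phi'$ attain (2.1) for $A,A'$. Their pointwise minimum is feasible for $A\cup A'$, and their pointwise maximum is feasible for $A\cap A'$. Each term of $\mathrm{exc}$ is a convex function of a difference of two values. So this replacement does not increase the sum of the two excesses. It preserves the sum of the values at $v$. $\square$

**DEFINITION 1.** *A set $Q\subseteq R-r$ is* $\rho$-separated *if $m_\lambda(v,Q-v+r)\ge2\rho$ for every $v\in Q$.*

The next proof adapts the uncrossing of isolating cuts (cf. [9]) to potentials.

**LEMMA 2.3.** *Let $Q$ be a subset of a $\rho$-separated set, with $|Q|\ge2$. There are disjoint sets $U_v\subseteq V-r$, for $v\in Q$, such that*
$$\sum_{v\in Q}F_v^\rho(R\setminus U_v)\ge|Q|\rho.$$

*Proof.* For each $v\in Q$, apply Lemma 2.1 with $j=\lambda$, taking as $A$ the root and the other members of the separated set. Cap the potential at $2\rho$ and call the result $\phi_v$. Then $\phi_v(v)=2\rho$, and $\phi_v=0$ on $Q-v+r$. By (b) and (c), $\mathrm{exc}(\phi_v)\le2(\lambda-1)\rho$. Put
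$$\psi_v=\tfrac12\Big(\phi_v-\max_{u\in Q-v}\phi_u\Big)^+,\qquad U_v=\{\psi_v>0\}.$$
The sets $U_v$ are disjoint and avoid $r$. Also $0\le\psi_v\le\rho=\psi_v(v)$.

Consider an edge $e=xy$. If $x\in U_v$ and $y\in U_u$ with $u\ne v$, then
$$\sum_w\nabla_e\psi_w=\psi_v(x)+\psi_u(y)\le\tfrac12\big(\phi_v(x)-\phi_u(x)+\phi_u(y)-\phi_v(y)\big)\le\tfrac12(\nabla_e\phi_v+\nabla_e\phi_u).$$
Otherwise at most one $\psi_v$ is nonzero on $\{x,y\}$, and $\nabla_e\psi_v\le\frac12(\nabla_e\phi_v+\max_{u\ne v}\nabla_e\phi_u)$. In both cases
$$\sum_w(\nabla_e\psi_w-c_e)^+\le\Big(\sum_w\nabla_e\psi_w-c_e\Big)^+\le\tfrac12\sum_w(\nabla_e\phi_w-c_e)^+.$$
Thus $\sum_v\mathrm{exc}(\psi_v)\le|Q|(\lambda-1)\rho$. Substitute $\psi_v$ in (2.1) and sum over $v$. $\square$

## 3 The algorithm

For $S\subseteq R-r$, let $\mathrm{opt}(S)$ be the minimum cost of a subgraph serving $S$. We use two procedures. EMBED produces a metric on $R$, in which zero distances are allowed. CONNECT produces a subgraph serving a given set.

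### 3.1 Procedures EMBED and CONNECT

Set
$$\ell=\lceil4\lambda\ln(2n)\rceil,\quad D=\lambda(\ell+2),\quad M=\lceil3(128D)^2\ln n\rceil,\quad N=DM,\quad \tau=\frac1{512D}.$$

**Procedure EMBED.** A *random chain* $A_0\supseteq A_1\supseteq\dots\supseteq A_{\ell+1}$ starts with $A_0=R$. For $i<\ell$, the set $A_{i+1}$ arises from $A_i$ by deleting each element other than $r$ independently with probability $1/(4\lambda)$. The last set is $A_{\ell+1}=\{r\}$.

A chain supplies $D$ coordinates, namely the functions $m_j(\cdot,A_i)$. Draw $M$ independent chains and call the resulting coordinates $h_1,\dots,h_N$.

For each coordinate $\kappa$ draw an independent uniform shift $\xi_\kappa\in[0,1)$. Let $[x]_\kappa$ be $x$ rounded down to the grid $\{e^{\tau(z+\xi_\kappa)}:z\in\mathbb Z\}$, with $[0]_\kappa=0$. Output
$$\mu(u,v)=\frac1M\sum_{\kappa=1}^N\big|[h_\kappa(u)]_\kappa-[h_\kappa(v)]_\kappa\big|.$$
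Polynomially many bits of precision suffice, up to exponentially small errors, which we ignore. We write $\mathrm{mst}(S)$ for the $\mu$-length of a minimum spanning tree on $S+r$.

**Procedure CONNECT.** While $S\ne\emptyset$, pick $v\in S$ minimizing $m_\lambda(v,S-v+r)$. Buy $\lambda$ edge-disjoint paths of minimum total cost from $v$ to $S-v+r$, and remove $v$ from $S$.

Reverse greedy procedures of this kind appear in [6, 8]. To see that the output serves $S$, consider a vertex set that meets $S$ and avoids $r$, and let $v$ be the last of its terminals to be removed. All $\lambda$ paths bought for $v$ leave the set. Now apply Menger's theorem.

#### 3.1.1 The lower bound on spanning trees

A *scale* is a number $\rho\in\{\frac12,1,2,4,\dots\}$ with $\rho\le n2^n$. Let
$$\beta_\rho(x)=\min\{x,\rho\}-\min\{x,\rho/(32\lambda)\}.$$
For one random chain define
$$Y_\rho(u,v)=\sum_{i,j}\big|\beta_\rho(m_j(u,A_i))-\beta_\rho(m_j(v,A_i))\big|.$$

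**LEMMA 3.1.** *Among any $4\lambda$ members of a $\rho$-separated set there are two, $u$ and $v$, with $\mathbb E\,Y_\rho(u,v)\ge\rho/32$.*

*Proof.* Let $Q$ be these members, take the sets $U_v$ of Lemma 2.3, and fix any $u\in Q$. Write $F$ for $F^\rho$. For $i<\ell$, let $A_i^v$ be obtained from $A_i$ by performing only those deletions of step $i$ that lie in $U_v$. Put
$$g_i^v(w)=F_w(A_i^v)-F_w(A_i).$$

The sets $U_v$ are disjoint, so supermodularity and monotonicity give $\sum_v g_i^v(u)\le F_u(A_{i+1})-F_u(A_i)$. Hence
$$\sum_{v\in Q}\sum_{i<\ell} g_i^v(u)\le\lambda\rho.\tag{3.1}$$

Next let $W=R\setminus U_v$. The sets $A_i$ and $A_{i+1}\cup W$ have intersection $A_i^v$ and union $A_i\cup W$. By Lemma 2.2,
$$g_i^v(v)\ge F_v(A_{i+1}\cup W)-F_v(A_i\cup W).$$
Summed over $i<\ell$, the right side equals $F_v(A_\ell\cup W)$. With probability at least $\frac12$ we have $A_\ell=\{r\}$. Lemma 2.3 therefore gives
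$$\sum_{v\in Q}\sum_{i<\ell}\mathbb E\,g_i^v(v)\ge2\lambda\rho.\tag{3.2}$$
By (3.1) and (3.2), there is $v\in Q$ for which the function $X=F_v-F_u$ satisfies
$$\sum_{i<\ell}\mathbb E\,\big[X(A_i^v)-X(A_i)\big]\ge\rho/4.$$

Condition on $A_i$ and $A_i^v$, and fix optimal routings for $F_v(A_i^v)$ and $F_u(A_i^v)$. Together they end at no more than $2\lambda$ terminals. With probability at least $\frac12$, all of these survive the remaining deletions of step $i$. In that case $X(A_{i+1})=X(A_i^v)$. Consequently
$$\sum_{i<\ell}\mathbb E\,|X(A_{i+1})-X(A_i)|\ge\rho/8.$$

Finally let $\rho'=\rho/(32\lambda)$ and $X'=X-F_v^{\rho'}+F_u^{\rho'}$. Each of the two new terms is monotone along the chain and varies by at most $\rho/32$. So the last inequality holds for $X'$ with $\rho/16$ on the right, and hence $\sum_i\mathbb E|X'(A_i)|\ge\rho/32$. The lemma follows because
$$X'(A)=\sum_j\big(\beta_\rho(m_j(v,A))-\beta_\rho(m_j(u,A))\big).\qquad\square$$

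**LEMMA 3.2.** *With probability at least $1-1/n$, for every $S\subseteq R-r$ the output of CONNECT costs $O(\lambda^2\log\lambda)\cdot\mathrm{mst}(S)$.*

*Proof.* Define a metric $\mu_\rho$ like $\mu$, but with $\beta_\rho$ applied to each rounded coordinate. A number lies in $(\rho/(32\lambda),\rho)$ for at most $6+\log_2\lambda$ scales, so
$$\sum_\rho\mu_\rho\le(6+\log_2\lambda)\,\mu.\tag{3.3}$$

We have $0\le Y_\rho\le D\rho$. By Hoeffding's inequality, the average of $Y_\rho(u,v)$ over the $M$ chains is below its mean by more than $\rho/128$ with probability at most $n^{-6}$. There are at most $n^2$ pairs and $3n$ scales, so we may assume that this happens for none of them.

Rounding changes a value of $\beta_\rho$ by at most $2\tau\rho$. It therefore changes the average by at most $4\tau D\rho=\rho/128$. By Lemma 3.1, any $4\lambda$ members of a $\rho$-separated set now include a pair at $\mu_\rho$-distance at least $\rho/64$.

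Fix a nonempty $S$ and a tour $\Theta$ of $S+r$ with $\mu(\Theta)\le2\,\mathrm{mst}(S)$. Let $L=\max_{v\in S}d_\lambda(v,\{r\})$. The coordinates belonging to $A_{\ell+1}$ show that $L\le2\,\mathrm{mst}(S)$.

Let $m(v)$ be the value of $m_\lambda$ at which CONNECT removes $v$. Then $1\le m(v)\le L$, and the paths bought for $v$ cost at most $\lambda m(v)$. Let $Q_\rho$ be the set remaining just before the first removal with $m(v)\ge2\rho$, or the empty set if there is no such removal. By the choice of $v$, this set is $\rho$-separated. It contains every terminal with $m(v)\ge2\rho$.

Split $Q_\rho$, in the order of $\Theta$, into groups of $4\lambda$ and a smaller remainder. The groups occupy disjoint arcs of the tour, so
$$\rho|Q_\rho|\le4\lambda\big(64\,\mu_\rho(\Theta)+\rho\big).$$
Each $m(v)$ lies in $[2\rho,4\rho)$ for some scale $\rho\le L/2$. The total cost is thus at most
$$4\lambda\sum_{\rho\le L/2}\rho|Q_\rho|\le16\lambda^2\Big(64\sum_\rho\mu_\rho(\Theta)+L\Big),$$
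and (3.3) finishes the proof. $\square$

#### 3.1.2 The upper bound on spanning trees

We use the splitting-off theorem of Lovász [16]. It says that in a multigraph with all degrees even, the edges at any vertex $z$ can be paired, and each pair $xz,zy$ replaced by an edge $xy$, without changing the edge connectivity between any two vertices other than $z$. Loops are discarded, and all degrees remain even.

Fix a nonempty $S\subseteq R-r$. Double the edges of an optimal subgraph serving $S$, and split off every vertex outside $S+r$. The result is a $2\lambda$-edge-connected multigraph $J$ on $S+r$ with even degrees. Each edge of $J$ stands for a walk in $G$, and we call the cost of that walk its *length*. Together these walks use each edge of $G$ at most twice. The total length is $c(J)\le2\,\mathrm{opt}(S)$.

Fix also one coordinate $h=m_j(\cdot,A)$, restricted to $S+r$. Note that $h(r)=0$. For $0<a<b$ define
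$$f(a,b)=\min\big\{|\delta_J(Z)|:\ \{h\ge b\}\subseteq Z\subseteq\{h>a\}\big\}.$$
Let $\mathrm{len}(a,b)$ be the total length of the edges of $J$ having an end at which $a<h<b$. Put $C=25\lambda^6$.

**LEMMA 3.3.** *If $0<a<b\le a'<b'$, then*
$$f(a,b)\le C\Big(\frac{\mathrm{len}(a,b')}{b-a}+f(a',b')\Big).$$

*Proof.* Let $Z'$ attain $f(a',b')$. Let $Y=\{h\le a\}$, which contains $r$ and is disjoint from $Z'$. Put
$$\theta=\frac{b-a}{5\lambda^4},\qquad \Gamma=f(a',b')+\frac{\mathrm{len}(a,b')}{\theta}.$$
Call a trail in $J$ *bad* if it uses an edge of $\delta_J(Z')$ or is longer than $\theta$, and *good* otherwise.

Consider any family of edge-disjoint trails, each having an end outside $Z'$ and meeting $Y$ at most in its last vertex. At most $\Gamma$ of them are bad. Indeed, a trail of the family that avoids $\delta_J(Z')$ stays outside $Z'$, so all its edges are counted in $\mathrm{len}(a,b')$.

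By Menger's theorem there are $f(a,b)$ edge-disjoint paths from $\{h\ge b\}$ to $Y$. Stop each at its first vertex in $Y$. All but $\Gamma$ of them are good. Call the good ones *exits*, and let $X$ be the set of their first vertices. Then $X\cap Z'=\emptyset$.

Split off from $J$ every vertex outside $X\cup Y$, obtaining a $2\lambda$-edge-connected graph $J'$. The edges of $J'$ with an end in $X$ form another family of trails of the above kind, so at most $\Gamma$ of them are bad. Build an undirected network on $X$ and a sink representing $Y$. Each good edge of $J'$ with an end in $X$ gets capacity $\lambda$. Each exit becomes an additional edge to the sink, of capacity 1.

*Claim: no $x\in X$ can send $2\lambda^2$ units to the sink.*

Suppose that $x$ can. Send the units one at a time, along augmenting paths with fewest edges. Before each augmentation fewer than $2\lambda^2$ exits are in use, and every vertex of $X$ has an exit. So each augmenting path has at most $2\lambda^2$ edges.

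The final flow therefore yields $2\lambda^2$ walks in $G$ from $x$ to $Y$, of total cost at most $4\lambda^4\theta<b-a$. They use each edge of $J$ at most $\lambda+1$ times, and hence each edge of $G$ at most $2\lambda+2$ times.

Take $p$ and $P$ from Lemma 2.1 for $x,A,j$. Then $p(x)\ge b$, and $p\le a$ on $Y$. So every walk crosses every level $s\in(a,b)$. At most $(\lambda-1)(2\lambda+2)<2\lambda^2$ walks can cross level $s$ on an edge of $P$. Hence some walk crosses it on an edge outside $P$. Integrating over $s$ and using Lemma 2.1(b), the walks cost at least $b-a$. This contradiction proves the claim.

By the claim, $X$ is covered by subsets whose cuts in the network have capacity below $2\lambda^2$. We may take these subsets to be disjoint. For if $W,W'$ overlap, then
$$\mathrm{cap}(W\setminus W')+\mathrm{cap}(W'\setminus W)\le\mathrm{cap}(W)+\mathrm{cap}(W'),$$
so one of the two can be replaced by its difference with the other.

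Fewer than $2\lambda$ good edges of $J'$ leave such a subset. If the subset is nonempty, a bad edge must therefore leave it. So there are at most $2\Gamma$ nonempty subsets, and fewer than $2\lambda^2$ exits start in each. We conclude that $f(a,b)\le(4\lambda^2+1)\Gamma$, which implies the lemma. $\square$

**LEMMA 3.4.** *For every $0<\eta<1$ and every integer $q\ge1$ there is a function $g$ on $S+r$ with $g\le h\le e^\eta g$ and*
$$\sum_{uv\in E(J)}|g(u)-g(v)|\le\lambda^{O(q)}\,\eta^{-1/q}\,\mathrm{opt}(S).$$

*Proof.* Let $B=\lceil(3/\eta)^{1/q}\rceil$. The *slots of order $i$* are obtained by dividing every interval $[2^z,2^{z+1}]$, $z\in\mathbb Z$, into $B^i$ equal intervals. For a slot $I=[a,b]$ write $f(I)=f(a,b)$ and $|I|=b-a$. Let
$$T_i=\sum_{I\text{ of order }i}|I|\,f(I).$$
These sums are finite, since $f$ is bounded and vanishes on sufficiently high slots.

Choose an integer $s$ with $2C\le2^s<4C$. For each power of two $t$, apply Lemma 3.3 to $[t,2t]$ and $[2^st,2^{s+1}t]$. Multiply by $t$ and sum. Each edge of $J$ is counted at most $2(s+1)$ times, so
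$$T_0\le2(s+1)C\,c(J)+T_0/2.$$
Thus $T_0\le\lambda^{O(1)}c(J)$.

Now let $I$ be a slot of order $i$, and let $I^+$ be the next slot of that order above it. Then $|I^+|\ge|I|$. Apply Lemma 3.3 to each of the $B$ slots of order $i+1$ inside $I$, always with $[a',b']=I^+$. Their total contribution to $T_{i+1}$ is at most
$$BC\,\mathrm{len}(\min I,\max I^+)+C\,|I^+|\,f(I^+).$$
Summing over $I$ gives $T_{i+1}\le4BC\,c(J)+C\,T_i$. Hence $T_q\le\lambda^{O(q)}B\,c(J)$.

For each slot $I$ of order $q$ let $Z_I$ attain $f(I)$, and put
$$\tilde h(v)=\sum_{I:\,v\in Z_I}|I|.$$
The variation of $\tilde h$ over the edges of $J$ is at most $T_q$. The sum defining $\tilde h(v)$ includes every slot below $h(v)$ and no slot above it. Therefore $|\tilde h(v)-h(v)|\le B^{-q}h(v)\le\eta h(v)/3$. Take $g=\tilde h/(1+\eta/3)$. $\square$

The function $g$ depends on $S$ and is unknown to the algorithm. The rounding in EMBED lets us use it in the analysis all the same.

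**LEMMA 3.5.** *For every $S\subseteq R-r$ and every integer $q\ge1$,*
$$\mathbb E\,\mathrm{mst}(S)\le\lambda^{O(q)}(\log n)^{1+O(1/q)}\,\mathrm{opt}(S).$$

*Proof.* Fix the chains, so that only the shifts are random. Apply Lemma 3.4 with $\eta=\tau/N$ to each $h_\kappa$, obtaining $g_\kappa$. For $v\in S+r$ define
$$\mathrm{Box}(v)=\prod_{\kappa=1}^N\big\{[g_\kappa(v)]_\kappa,\ [e^\eta g_\kappa(v)]_\kappa\big\}\subseteq\mathbb R^N.$$
Since $\eta<\tau$, this set contains the vector of rounded coordinates of $v$. Each factor has two elements with probability at most $\eta/\tau=1/N$, independently of the others. Also $\mathrm{Box}(r)=\{0\}$.

Take a spanning tree of $J$ rooted at $r$. For each $v$ with parent $u$, join every point of $\mathrm{Box}(v)$ to a nearest point of $\mathrm{Box}(u)$ in the $\ell_1$ norm. Each such link has length at most $\sum_\kappa\Delta_\kappa$, where
$$\Delta_\kappa=\big|[g_\kappa(u)]_\kappa-[g_\kappa(v)]_\kappa\big|+\big|[e^\eta g_\kappa(u)]_\kappa-[e^\eta g_\kappa(v)]_\kappa\big|.$$
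Rounding is monotone, and $\mathbb E[x]_\kappa$ equals $x$ times a constant at most 1. Hence $\mathbb E\Delta_\kappa\le(1+e^\eta)|g_\kappa(u)-g_\kappa(v)|$. By independence, the expected total length of the links for $v$ is at most
$$\sum_\kappa2\Big(1+\frac1N\Big)^{N-1}\mathbb E\Delta_\kappa\le12\sum_\kappa|g_\kappa(u)-g_\kappa(v)|.$$

All the links together connect the rounded vectors of $S+r$. Shortcutting the other points loses a factor of at most 2. After dividing by $M$, Lemma 3.4 gives
$$\mathbb E\,\mathrm{mst}(S)\le24D\,\lambda^{O(q)}\eta^{-1/q}\,\mathrm{opt}(S).$$
Finally, $D=O(\lambda^2\log n)$ and $1/\eta=(\lambda\log n)^{O(1)}$. $\square$

### 3.2 Algorithm

Multiply $\mu$ by the factor in Lemma 3.2. Together with Lemma 3.5 this gives the reduction to spanning trees.

**THEOREM 3.1.** *Let $\lambda\ge2$, let the costs be integers in $[1,2^n]$, and suppose that $G$ serves every terminal. In polynomial time one can sample a metric on $R$ such that:*

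*(i) with probability at least $1-1/n$, for every $S\subseteq R-r$, CONNECT serves $S$ at cost at most $\mathrm{mst}(S)$;*

*(ii) for every $S\subseteq R-r$, we have $\mathbb E\,\mathrm{mst}(S)\le\alpha\cdot\mathrm{opt}(S)$, where*
$$\alpha=\min_{q\in\{1,2,\dots\}}\lambda^{O(q)}(\log n)^{1+O(1/q)}.$$

The hidden constants are absolute, and $q$ occurs only in the analysis. Our main result follows.

**THEOREM 3.2.** *There is a randomized polynomial time algorithm for the $\lambda$-edge-connected k-MST problem with $\lambda\ge2$ and arbitrary non-negative rational costs. On a feasible instance it always returns a feasible solution. With high probability its ratio is at most $\lambda^{O(1/\epsilon)}(\log n)^{1+\epsilon}$ for every $0<\epsilon\le1$. For fixed $\lambda$ the ratio is $\log n\cdot2^{O(\sqrt{\log\log n})}$.*

*Proof.* Let $OPT$ be the optimum cost, and let $S^*$ be a set of $k$ non-root terminals served by an optimal solution.

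**Guessing.** Try every value for the largest edge cost $c^*$ in that solution. Delete the edges that cost more. Remove from $R$ the terminals that the remaining graph does not serve, and reject the guess if fewer than $k$ non-root terminals are left. If $c^*=0$, return the remaining graph.

Otherwise replace each cost by $1+\lfloor nc_e/c^*\rfloor$. Measured in units of $c^*/n$, no edge becomes cheaper. For the correct guess, the optimal solution now costs at most $OPT+c^*\le2\,OPT$.

**Selecting.** Sample the metric of Theorem 3.1. Run the rooted k-MST algorithm of [1] in this metric, with ratio 3, to choose $k$ terminals $S$ besides $r$.

**Connecting.** Run CONNECT on $S$.

Consider the correct guess. By Markov's inequality, with probability at least $\frac34-\frac1n\ge\frac12$ both (i) and $\mathrm{mst}(S^*)\le4\alpha\,\mathrm{opt}(S^*)$ hold. The output then costs at most
$$\mathrm{mst}(S)\le3\,\mathrm{mst}(S^*)\le12\alpha\,\mathrm{opt}(S^*),$$
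which is at most $24\alpha\cdot OPT$ in the original costs. Repeat $O(\log n)$ times and keep the cheapest solution. The two stated ratios follow by taking $q=\Theta(1/\epsilon)$ and $q=\lceil\sqrt{\log\log n}\,\rceil$. $\square$

Trying every terminal as the root gives the same guarantee for the unrooted problem, in which $k$ terminals must be pairwise $\lambda$-edge-connected.

## 4 The limits of guessing

The relaxation used in [1] has the following natural extension.

$$
\begin{array}{lll}
\text{minimize}&\sum_e c_ex_e\\
\text{subject to}&\sum_{e\in\delta(U)\setminus F}x_e\ge(\lambda-|F|)\,y_v&(\forall\, U\subseteq V-r,\ v\in U\cap R,\ F\subseteq E,\ |F|<\lambda)\\
&\sum_{v\in R-r}y_v\ge k\\
&0\le x,y\le1
\end{array}
$$

To guess a vertex or an edge of the optimum is to fix its variable to 1.

**THEOREM 4.1.** *For every fixed $\lambda\ge3$ there are arbitrarily large instances with $k=\Theta(\sqrt n)$ such that:*

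*(a) $OPT=\Omega(k\log n)$, although any single terminal can be served at cost $O(\log n)$;*

*(b) the LP has value $O(k)$ even when any $k/\ln n$ of its variables are fixed to 1;*

*(c) every random metric with properties (i) and (ii) of Theorem 3.1 has $\alpha=\Omega(\log n)$.*

By (a), discarding the terminals that are too expensive to serve individually does not help either.

*Proof.* Take a random $\lambda$-regular graph on a large even number $\nu$ of vertices, using the configuration model. For $s\le\nu^{2/3}$, the expected number of sets of $s$ vertices spanning at least $s+t$ edges is at most
$$\Big(\frac{e\nu}s\Big)^s2^{\lambda s}\Big(\frac{2s}\nu\Big)^{s+t}\le e^{(\lambda+2)s}\nu^{-t/4}.$$
So with probability $1-o(1)$, every set of $s\le\nu^{2/3}$ vertices spans at most
$$s+O(s/\ln\nu)+O(1)\tag{4.1}$$
edges. The model yields a simple graph with probability bounded away from zero, and a random simple $\lambda$-regular graph is $\lambda$-connected with probability $1-o(1)$ [3]. Fix a $\lambda$-connected graph $G_0$ satisfying (4.1).

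Give the edges of $G_0$ cost 1 and make all its vertices terminals. Join each vertex to a new root by $\lambda$ parallel edges of cost $\lceil\ln\nu\rceil$. Let $k=\lfloor\sqrt\nu\rfloor$, and note that $n=\Theta(\nu)$.

(a) A terminal is served by its own root edges. Suppose that an optimal solution has $a$ root edges and $b$ edges of $G_0$. We may assume $a<k/4$ and $b<k\ln\nu$, since otherwise the bound is immediate. The $b$ edges form a graph on $s\le\nu^{2/3}$ non-isolated vertices. In this graph at least $k-a$ vertices have degree at least 3. By optimality, every vertex of degree 1 has a root edge in the solution. Therefore
$$b-s\ge(k-2a)/2\ge k/4.$$
By (4.1), $b\ge s=\Omega(k\log\nu)$.

(b) Assign the value $k/\nu$ to every $y_v$, to every edge of $G_0$, and to the root edges of one vertex. This is feasible and costs $O(k)$. Raise the fixed variables to 1, together with the root edges of every fixed terminal. Each fixed variable adds $O(\log\nu)$ to the cost.

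(c) We have $\mathrm{opt}(R-r)=O(\nu)$ and $\mathrm{opt}(\{v\})=O(\log\nu)$. By Markov's inequality, some outcome $\mu$ satisfies (i) together with
$$\mathrm{mst}(R-r)=O(\alpha\nu),\qquad \sum_v\mu(v,r)=O(\alpha\nu\log\nu).$$
Take a tour of $R-r$ of length $O(\alpha\nu)$, and let $S$ be a uniformly random run of $k$ consecutive terminals on it. The expected value of $\mathrm{mst}(S)$ is $O(\alpha k+\alpha\log\nu)=O(\alpha k)$. By (i) and (a), it is also $\Omega(k\log\nu)$. $\square$

## 5 Conclusions

For fixed $\lambda$, rooted $\lambda$-edge-connectivity reduces to spanning trees in a random metric with loss $(\log n)^{1+o(1)}$. For $\lambda\ge3$ the exponent 1 is best possible for such a reduction. Our bounds do not quite meet. The extra factor $2^{O(\sqrt{\log\log n})}$ comes only from the recursion in Lemma 3.4. It would disappear if each coordinate $m_j(\cdot,A)$ had variation $O(c(J))$ on $J$ for fixed $\lambda$, which we have not been able to prove.

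Theorem 4.1 limits two methods and is not a hardness result. We leave open whether some other method achieves ratio $o(\log n)$ for $\lambda=3$, and whether a similar metric exists for vertex connectivity.
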